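\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\epsilon}
\newcommand{\Lap}{\mathrm{Lap}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Interactive Privacy via Bernoulli's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Roth and Roughgarden that the
\emph{median mechanism} answers nearly exponentially many adaptively
chosen predicate queries, accurately and with differential privacy.
The proof covers their mechanism with its original parameters. It
rests on one consequence of Bernoulli's inequality: for $\eta\le1/3$,
an outcome of an $\eta$-private step that has probability $p$ on one
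database has probability at least $p^{1+3\eta}$ on each neighbor.
Unlike the usual bound $e^{-\eta}p$, this one does not deteriorate
when it is multiplied over many steps.

We also give a simpler implementation, which rounds each answer of the
Laplace mechanism to a grid through the current median. It meets the
guarantees of the theorem at the same database size, and its privacy
follows from the same inequality by counting transcripts. Neither
proof uses the sparse vector technique or a composition theorem.
\end{abstract}

\section{Introduction}

An analyst who studies a sensitive data set rarely knows all of her
questions in advance. She would like to ask one, see an accurate
answer, and then choose the next. The people in the data set would
like the entire conversation to reveal almost nothing about any one of
them. \emph{Differential privacy} makes their requirement precise; see
Dwork and Roth~\cite{DR14} for background.

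Concretely, a database holds $n$ elements of a domain $X$, and each of
$k$ queries asks what fraction of them satisfy a predicate. Adding
independent Laplace noise to the answers~\cite{DMNS06} requires $n$ to
grow polynomially with $k$. Blum, Ligett, and Roth~\cite{BLR08} showed
that logarithmic growth is enough if the queries are known beforehand.
Roth and Roughgarden~\cite{RR10} showed that polylogarithmic growth is
enough even if they are not. Their median mechanism predicts each
answer from the earlier ones, and releases a fresh noisy answer only
for the few ``hard'' queries on which the prediction is unreliable.

Why do the remaining ``easy'' queries cost so little privacy? Each of
them involves a test on the database, and there can be nearly $k$ such
tests. This is the difficulty in the theorem, and the known proofs
handle it in one of two ways.

The first way is to show that most tests hardly depend on the data,
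and to charge the others to hard queries. In~\cite{RR10} this is done
with geometrically distributed thresholds, a division of the
thresholds into good and bad ones, and two Chernoff bounds. Hardt and
Rothblum~\cite{HR10} and Gupta, Roth, and Ullman~\cite{GRU12}, who
obtain better bounds for related mechanisms, split the noise into
three ranges. The cleanest version is the target-charging technique of
Cohen and Lyu~\cite{CL23}. It writes each round as a mixture of a
data-independent part and a private part, simulates the interaction,
bounds the tail of the number of private parts used, and applies a
composition theorem. Very recently, Liu et al.~\cite{LCC26} replaced
the simulation by stochastic domination, keeping the mixture, the tail
bound, and the composition.

The second way is to change the mechanism so that many tests share one
secret random threshold. This is the textbook form~\cite{DR14,LSL17}
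of the sparse vector technique of Dwork et al.~\cite{DNRRV09}. One
adds noise to the threshold, to each test, and to each hard answer. A
simultaneous shift of the threshold noise and of the noise in the
positive tests shows that the tests are private, and composition
accounts for the answers. Combined with a predictor that makes few
mistakes, this is the simplest earlier route we know to \emph{some}
mechanism with the guarantees of~\cite{RR10}. It does not cover the
median mechanism itself, which redraws its threshold for every query.

\subsection{Our Results}

We reprove the main theorem of~\cite{RR10} (Theorem~4.1 there,
Theorem~\ref{thm:main} here) for the original mechanism, with the
original constants, against adaptive analysts. \emph{The privacy proof
consists of Bernoulli's inequality and the inequality
$(1+p)/2\ge\sqrt p$, each multiplied over the rounds.} It needs no
decomposition of the rounds, coupling, concentration inequality, or
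composition theorem. It holds for every $n$, and it shows that the
random thresholds could be replaced by a constant.

The theorem is often quoted only as the existence of an interactive
mechanism with these guarantees. For that statement we give a still
shorter proof (Theorem~\ref{thm:round}). Its mechanism draws one noise
variable per query, runs no separate test, and carries no secret
randomness from one query to the next. \emph{It is private because
each round is private and there are few possible transcripts.}

The one probabilistic result that we quote is Hoeffding's inequality,
and only for utility. Our contribution is the proofs, not the bounds:
other mechanisms achieve pure differential privacy or work with
smaller databases~\cite{HR10,GRU12,DR14}. We do not revisit the
separate theorem of~\cite{RR10} on efficient implementation.

\subsection{The Main Ideas}

Let $p$ and $p'$ be the probabilities of one outcome of an
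$\eta$-private round on two neighboring databases. The usual estimate
$p'\ge e^{-\eta}p$ becomes $P'\ge e^{-k\eta}P$ for the probabilities
of a $k$-round transcript. But privacy also constrains the complement
of the outcome, and the two constraints together give
$p'\ge p^{1+3\eta}$. A product of such inequalities is again
$P'\ge P^{1+3\eta}$, whatever the number of rounds. Thus the privacy
loss $\ln(P/P')$ is at most $3\eta\ln(1/P)$, and only very unlikely
transcripts can reveal much.

It remains to bound the total probability of the very unlikely
transcripts. If there are few transcripts, this is immediate. The
original mechanism has infinitely many, so there we apply the
inequality to the easy rounds only, and compare with a \emph{lazy} run
that skips each test with probability $1/2$. A transcript whose easy
rounds are very unlikely is far more likely in the lazy run, and the
lazy run has total probability only~$1$.

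Several ingredients come from earlier work. The utility arguments are
those of~\cite{RR10}, which combine the small databases
of~\cite{BLR08} with halving~\cite{Lit88}. The \emph{statement} of
Lemma~\ref{lem:lazy} is, up to constants, the ``NotPrior'' case of
target charging~\cite[Lemmas~2.2 and~2.3]{CL23}. The stability of the
odds of a private test, which is the first step of
Lemma~\ref{lem:power}, was used by Liu and Talwar~\cite{LT19}.
Papernot et al.~\cite{PAEGT17} exploit the low privacy cost of nearly
certain outcomes. Cohen et al.~\cite{CLNSS23} skip tests at random
inside their mechanism, whereas we do so only in the analysis.
Finally, Dwork et al.~\cite[Appendix~B]{DFHPRR15} count the
transcripts of a noise-free median mechanism, to prove generalization
rather than privacy. To our knowledge, the use of the power inequality
and the two resulting privacy proofs are new.

\section{Preliminaries}\label{sec:prelim}

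A database $D$ is a multiset of $n$ elements of a finite set $X$. Two
databases are \emph{neighbors} if one is obtained from the other by
replacing one element. For a predicate $f:X\to\{0,1\}$, let $f(D)$ be
the average of $f$ over $D$; it differs by at most $1/n$ between
neighbors. An \emph{analyst} asks predicates $f_1,\dots,f_k$, choosing
each after seeing the answers to the earlier ones.

\begin{definition}
A mechanism is \emph{$(\eps,\delta)$-useful} if, for every analyst and
database $D$, with probability at least $1-\delta$ it answers all $k$
queries and each answer $a_i$ is within $\eps$ of $f_i(D)$. It is
\emph{$(\alpha,\tau)$-differentially private} if
\[
\Pr\nolimits_D[E]\le e^{\alpha}\Pr\nolimits_{D'}[E]+\tau
\]
for every analyst, all neighbors $D,D'$, and every event $E$
determined by the analyst's view.
\end{definition}

Both properties are preserved by averaging over the analyst's coins,
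so we fix a deterministic analyst. We assume $k,|X|\ge2$ and, as
in~\cite{RR10}, that $\eps$ and $\alpha$ are small: $0<\eps\le1/2$ and
$0<\alpha\le1$.\footnote{For $\eps\ge1/2$ one can answer $1/2$ to
every query. Section~\ref{sec:analysis} uses $\alpha\le1$ only through
the much weaker conditions $\alpha'\le2/9$ and $\gamma>0$, in the
notation of~\eqref{eq:params}.}

In round $i$, each of our mechanisms uses fresh randomness to produce
a \emph{reply} $y_i$. The replies so far determine the answers so far,
the next query, the state of the mechanism, and whether it halts. It
therefore suffices to prove privacy for the \emph{transcript}
$y=(y_1,y_2,\dots)$. Given neighbors $D$ and $D'$, we write $p_i$ and
$p_i'$ for the probabilities of $y_i$ after $y_1,\dots,y_{i-1}$ on the
two databases. The probabilities of the transcript are then
\[
P(y)=\prod_i p_i\qquad\text{and}\qquad P'(y)=\prod_i p_i'.
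\]
For a continuously distributed reply, $p_i$ and $p_i'$ denote
densities, and sums over that reply are integrals. The mechanism has
\emph{$\eta$-private rounds} if
$e^{-\eta}p_i\le p_i'\le e^{\eta}p_i$ for all neighbors, histories,
and replies.

The distribution $\Lap(\sigma)$ has density
$e^{-|z|/\sigma}/(2\sigma)$. Shifting it by $\Delta$ changes the
density, and hence the probability of any event, by a factor of at
most $e^{|\Delta|/\sigma}$. Its tails are
$\Pr[|\Lap(\sigma)|\ge z]=e^{-z/\sigma}$.

A \emph{median} of $f$ on a nonempty finite set $C$ of databases is a
number $\mu$ such that $f(S)\le\mu$ for at least half of the $S\in C$,
and $f(S)\ge\mu$ for at least half. We choose one by any fixed rule.

\begin{proposition}\label{prop:sample}
If $2ke^{-2s\theta^2}<1$, then for every database $D$ and every list
of at most $k$ predicates there is a database $S^*$ of size $s$ with
$|f(S^*)-f(D)|\le\theta$ for each $f$ in the list.
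\end{proposition}

\begin{proof}
Hoeffding's inequality~\cite{Hoe63} says that an average of $s$
independent $[0,1]$-valued variables misses its mean by more than
$\theta$ with probability at most $2e^{-2s\theta^2}$. Sample $s$
elements of $D$ uniformly with replacement and take a union bound over
the list.
\end{proof}

We apply this proposition after a run has ended, to the queries that
were asked in that run. Adaptivity therefore causes no difficulty.

\section{The Median Mechanism: Original Implementation}

Figure~\ref{fig:mm} restates the mechanism of~\cite{RR10}.\footnote{We
round $m$ up to an integer, and we halt if $C_i$ is empty, in which
case the original leaves $r_{i+1}$ undefined.} Its parameters are
\begin{equation}\label{eq:params}
m=\left\lceil\frac{160000\ln k\,\ln\frac1\eps}{\eps^2}\right\rceil,
\qquad
\alpha'=\frac{\alpha}{720\,m\ln|X|},
\qquad
\gamma=\frac{4}{\alpha'\eps n}\ln\frac{2k}{\alpha}.
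\end{equation}
The set $C_i$ holds the small databases that are still candidates
after $i$ queries, and the score
\begin{equation}\label{eq:r}
r_i=\frac{1}{|C_{i-1}|}\sum_{S\in C_{i-1}}e^{-|f_i(D)-f_i(S)|/\eps}
\end{equation}
measures how well the candidates predict the answer to $f_i$. All we
use about the thresholds $t_i$ is that they lie in $[3/4,9/10]$ and
are drawn independently of everything else.

\begin{figure}[ht]
\hrule\medskip
\begin{enumerate}
\item Let $C_0$ be the set of all databases of size $m$.
\item On receiving $f_i$, for $i=1,\dots,k$:
\begin{enumerate}
\item Let $\hat r_i=r_i+\Lap(\frac{2}{\eps n\alpha'})$.
\item Draw an integer $j\in[0,\frac{3}{20\gamma}]$ with weight
$2^{-j}$, and let $t_i=\frac34+j\gamma$.
\item If $\hat r_i\ge t_i$, the query is \emph{easy}. Answer with the
median of $f_i$ on $C_{i-1}$, and let $C_i=C_{i-1}$.
\item Otherwise it is \emph{hard}. Answer with
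$a_i=f_i(D)+\Lap(\frac1{n\alpha'})$, and let
\[
C_i=\{S\in C_{i-1}:|f_i(S)-a_i|\le\eps/50\}.
\]
\item Halt with failure if more than $20m\ln|X|$ queries have been
hard, or if $C_i$ is empty.
\end{enumerate}
\end{enumerate}
\caption{The median mechanism of Roth and Roughgarden.}\label{fig:mm}
\medskip\hrule
\end{figure}

\section{Analysis of the Median Mechanism}\label{sec:analysis}

\begin{theorem}[Roth and Roughgarden]\label{thm:main}
For $k$ adaptively chosen predicate queries, the median mechanism is
$(\eps,\delta)$-useful and $(\alpha,\tau)$-differentially private,
with
\[
\delta=2k\,e^{-\eps n\alpha'/200}
\qquad\text{and}\qquad
\tau=|X|^{-13m}.
\]
In particular, $\tau$ is negligible in $k$ and $|X|$, and $\delta$
decays at least inverse polynomially in $k$ and in $n$ whenever
\begin{equation}\label{eq:n}
n\ \ge\ n_0:=\frac{30\ln\frac{2k}{\alpha}\,\log_2k}{\alpha'\eps}.
\end{equation}
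\end{theorem}

The last claim is the substitution
$\delta=2k\,(2k/\alpha)^{-0.15(n/n_0)\log_2k}$.
Condition~\eqref{eq:n} is exactly that of~\cite{RR10}. Under their
standing assumption $\alpha\ge k^{-O(1)}$, it has
$n_0=\Theta(\log|X|\log^3k\log\frac1\eps/(\alpha\eps^3))$. Our values
match the quantitative bounds behind their theorem, namely
$\delta=k\exp(-\Omega(\eps n\alpha'))$ and
$\tau=\exp(-\Omega(\log k\log|X|/\eps^2))$. Here, as there, decay in
$n$ is meant with the other parameters fixed.

Section~\ref{subsec:util} proves the utility half of the theorem and
Section~\ref{subsec:priv} the privacy half.

\subsection{Utility of the Median Mechanism}\label{subsec:util}

\begin{theorem}\label{thm:useful}
The median mechanism is $(\eps,\delta)$-useful for
$\delta=2k\,e^{-\eps n\alpha'/200}$.
\end{theorem}

\begin{proof}
Draw the $2k$ Laplace variables in advance. With probability at least
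$1-\delta$, those for Step~2(a) all have magnitude at most $1/100$,
and those for Step~2(d) at most $\eps/100$. Fix such a run. Its hard
answers are accurate.

An easy query has $r_i\ge0.74$. If the median were more than $\eps$
from $f_i(D)$, the same would be true of $f_i(S)$ for at least half of
the candidates, giving $r_i\le(1+1/e)/2<0.74$. So the easy answers are
accurate too.

A hard query has $r_i<0.91$, and every $S\in C_i$ has
$|f_i(S)-f_i(D)|\le0.03\eps$. By~\eqref{eq:r},
\[
|C_i|/|C_{i-1}|\le e^{0.03}r_i<0.94<e^{-1/20}.
\]
As $|C_0|\le|X|^m$, more than $20m\ln|X|$ hard queries would leave no
candidate. Failure thus requires that some $C_i$ be empty. But
Proposition~\ref{prop:sample} applies with $s=m$ and
$\theta=\eps/100$, because $2ke^{-2m\theta^2}\le2k^{1-32\ln2}<1$. Its
database $S^*$ is within $\eps/50$ of every hard answer, and so is
never removed.
\end{proof}

\subsection{Privacy of the Median Mechanism}\label{subsec:priv}

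\begin{theorem}\label{thm:priv}
For every $n$, the median mechanism is
$(\alpha,|X|^{-13m})$-differentially private.
\end{theorem}

Our first lemma moves the privacy parameter from a factor to an
exponent.

\begin{lemma}[Power Inequality]\label{lem:power}
Let $p$ and $p'$ be the probabilities of an event in an $\eta$-private
round on two neighboring databases, where $\eta\le1/3$. Then
$p'\ge p^{1+3\eta}$.
\end{lemma}

\begin{proof}
We may assume $p>0$. Privacy of the event and of its complement gives
$\frac{1-p'}{p'}\le e^{2\eta}\,\frac{1-p}{p}$, and
$e^{2\eta}\le1+3\eta$ on $[0,1/3]$ by convexity. Bernoulli's
inequality, $1+cx\le(1+x)^c$ for $c\ge1$ and $x\ge0$, now gives
\[
\frac1{p'}=1+\frac{1-p'}{p'}
\le1+(1+3\eta)\frac{1-p}{p}
\le\left(1+\frac{1-p}{p}\right)^{1+3\eta}
=\frac1{p^{1+3\eta}}.\qedhere
\]
\end{proof}

The next lemma multiplies this inequality over the easy rounds.

\begin{lemma}\label{lem:lazy}
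Suppose that a mechanism has $\eta$-private rounds, where
$\eta\le1/3$, and that in every transcript all but at most $h$ replies
equal a fixed discrete symbol $\bot$. Then it is
$(10\eta h,\,2^{-h})$-differentially private.
\end{lemma}

\begin{proof}
Fix neighbors $D,D'$. The \emph{lazy run} tosses a fair coin in each
round. On heads it replies $\bot$; on tails it replies as the
mechanism would on $D$, given the replies so far. It uses the same
halting rule. Let $Q$ be the distribution of its transcript.

Fix a transcript $y$ and write $P(y)=WV$, where $W$ is the product of
the $p_i$ with $y_i=\bot$, and $V$ is the product of the at most $h$
others. In the lazy run, a factor $p_i$ of $W$ becomes
$(1+p_i)/2\ge\sqrt{p_i}$, and a factor of $V$ is halved. On $D'$,
Lemma~\ref{lem:power} applies to each factor of $W$, and
$p_i'\ge e^{-\eta}p_i$ to each factor of $V$. Hence
\[
Q(y)\ge2^{-h}\,W^{1/2}\,V
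\qquad\text{and}\qquad
P'(y)\ge e^{-\eta h}\,W^{1+3\eta}\,V.
\]
If $W\le16^{-h}$, the first inequality gives $P(y)\le2^{-h}Q(y)$.
Otherwise the second gives
$P(y)\le e^{\eta h}16^{3\eta h}P'(y)\le e^{10\eta h}P'(y)$. In both
cases
\[
P(y)\le e^{10\eta h}P'(y)+2^{-h}Q(y).
\]
Sum this over the transcripts in an event, and recall that $Q$ has
total mass~$1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:priv}]
Let the reply be $\bot$ for an easy query and $a_i$ for a hard one.
The earlier replies determine $f_i$, $C_{i-1}$, and the median, as
required in Section~\ref{sec:prelim}. Since $x\mapsto e^{-|x|/\eps}$
is $(1/\eps)$-Lipschitz, $r_i$ differs by at most $1/(\eps n)$ between
neighbors. So the probabilities of ``easy'' and ``hard'' each change
by a factor of at most $e^{\alpha'/2}$, for every value of $t_i$ and
therefore on average over $t_i$. The density of the independently
drawn hard answer changes by a factor of at most $e^{\alpha'}$. The
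rounds are thus $\eta$-private for $\eta=3\alpha'/2\le1/3$.

Step~2(e) allows at most
$h=\lfloor20m\ln|X|\rfloor+1\le40m\ln|X|$ hard queries.
Lemma~\ref{lem:lazy} finishes the proof, since
$10\eta h\le600\,\alpha'm\ln|X|\le\alpha$ and $2^{-h}\le|X|^{-13m}$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{The Median Mechanism: Rounding Implementation}

If we are free to change the mechanism, then the scores, the
thresholds, and the lazy run can all be dropped. This section gives a
second, independent proof that the guarantees can be achieved. It uses
only Proposition~\ref{prop:sample} and Lemma~\ref{lem:power}. The
mechanism is in Figure~\ref{fig:round}, and its parameters are
\[
s=\left\lceil\frac{8\ln4k}{\eps^2}\right\rceil,\qquad
h=\lfloor s\log_2|X|\rfloor+1,\qquad
N=\left(\frac{3k}{\eps}\right)^{h},\qquad
\eta=\frac{\alpha}{6\ln N}.
\]

\begin{figure}[ht]
\hrule\medskip
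\begin{enumerate}
\item Let $C$ be the set of all databases of size $s$.
\item On receiving $f_i$, for $i=1,\dots,k$:
\begin{enumerate}
\item Let $\mu_i$ be the median of $f_i$ on $C$. Let $v_i$ be
$f_i(D)+\Lap(\frac1{n\eta})$, clipped to $[0,1]$.
\item Round $v_i$ to a nearest number $a_i=\mu_i+y_i\eps$ with
$y_i\in\mathbb Z$, and answer $a_i$.
\item If $y_i>0$, delete from $C$ every $S$ with $f_i(S)\le\mu_i$. If
$y_i<0$, delete every $S$ with $f_i(S)\ge\mu_i$. Halt with failure if
$C$ is empty.
\end{enumerate}
\end{enumerate}
\caption{The rounding implementation.}\label{fig:round}
\medskip\hrule
\end{figure}

\begin{theorem}\label{thm:round}
For $k$ adaptively chosen predicate queries, the rounding
implementation is $(\eps,\delta)$-useful with
$\delta=ke^{-\eps n\eta/4}$, and $(\alpha,1/N)$-differentially
private.
\end{theorem}

\begin{proof}
\emph{Utility.} With probability at least $1-\delta$, every $v_i$ is
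less than $\eps/4$ from $f_i(D)$. Rounding moves it by at most
$\eps/2$, so the answers are accurate. Proposition~\ref{prop:sample}
with $\theta=\eps/4$ gives a candidate $S^*$ with
$|f_i(S^*)-v_i|<\eps/2$ in every round. If $y_i>0$, then
$v_i\ge\mu_i+\eps/2$ and so $f_i(S^*)>\mu_i$. The case $y_i<0$ is
symmetric. Thus $S^*$ is never deleted, and the mechanism does not
fail.

\emph{Privacy.} Take the integers $y_i$ as the replies. Each nonzero
reply deletes at least half of $C$, and initially
$|C|\le|X|^s<2^h$. So every transcript has at most $h$ nonzero
replies. Each has one of $k$ positions and, because
$v_i,\mu_i\in[0,1]$, one of at most $2/\eps+1$ values. There are
therefore at most $(1+k(2/\eps+1))^h\le N$ transcripts.

Given the earlier replies, $y_i$ is a fixed function of
$f_i(D)+\Lap(\frac1{n\eta})$, so the rounds are $\eta$-private, and
$\eta\le1/3$. Multiplying Lemma~\ref{lem:power} over all rounds gives
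$P'(y)\ge P(y)^{1+3\eta}$. The transcripts with $P(y)<N^{-2}$ have
total probability at most $1/N$ on $D$, and each of the others
satisfies
\[
P(y)\le P(y)^{-3\eta}P'(y)\le N^{6\eta}P'(y)=e^{\alpha}P'(y).\qedhere
\]
\end{proof}

These parameters meet the requirements of the main theorem
of~\cite{RR10}. First, $1/N\le|X|^{-s}$ is negligible in $k$ and
$|X|$. Second, $s\le27\eps^{-2}\ln k$, $h\le3s\ln|X|$, and
$\ln(3k/\eps)\le4\log_2k\,\ln\frac1\eps$, which together give
$\ln N\le m\ln|X|\log_2k$. Hence $\eps n_0\eta/4\ge900\ln k$, and
\[
\delta\le k^{1-900\,n/n_0}.
\]
Under~\eqref{eq:n}, this is inverse polynomial in $k$ and decays
exponentially in $n$.

\section{Conclusion}

The privacy of the median mechanism comes from an elementary fact: in
an interaction with $\eta$-private rounds and discrete replies, a
transcript of probability $P$ has privacy loss at most
$3\eta\ln(1/P)$, however long it is. We used this fact to obtain a
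privacy cost linear in the number of hard queries, which is what the
theorem of~\cite{RR10} requires. The longer analyses
of~\cite{HR10,GRU12,CL23} achieve a square-root dependence, and it
would be interesting to recover that by an equally short argument.

\end{document}
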